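# Convergence of sequential noise-boosted M-estimation from a trace identity

Claude

*Autonomous unpublished manuscript*

We give a short proof of almost sure convergence for the sequential noise-boosted M-estimator of Zhang, Pan, Duan, Chapeau-Blondeau and Abbott. The squared step of the algorithm is controlled by the decrease in the trace of its covariance matrix, and these decreases telescope. The published statement is false without further hypotheses. Under those used in its proof, namely bounded prediction errors and a drift inequality, the trace identity yields the theorem in a few lines for arbitrary regressors. We then dispense with both hypotheses for independent, identically distributed regressors with a finite nonsingular second-moment matrix, a bounded sign-preserving score with bounded weights, and symmetric noise under which the mean score is Lipschitz and identifies the parameter. In this setting almost every bounded path converges to the true parameter. Paths are almost surely bounded if the score stays away from zero at infinity, or if the regressors are centred Gaussian and the noise has a finite moment of order 1/2. We also derive the small-noise improvement criterion under explicit regularity conditions.

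**Keywords:** sequential estimation, robust regression, almost sure convergence, injected noise

**PACS:** 02.50.–r, 05.40.Ca

## 1. Introduction

A single impulse can spoil a least squares estimate. M-estimators limit this damage by passing each residual through a bounded score function.[1] For streaming data they are commonly computed by recursive least squares, with a weight that depends on the current prediction error.[2,3] Stochastic resonance[4] suggests a further adjustment, since averaging the score over injected noise can improve a robust estimate.[5] Zhang *et al.*[6] combined these ideas. They gave a criterion for a small amount of noise to help, and a theorem of convergence with probability one.

Convergence is delicate because the gain depends on the current residual, and the weights may vanish when the estimate is poor. Sharia[7] treated recursive estimators whose normalizing matrices are predictable. For a related logistic regression algorithm, Bercu *et al.*[8] truncated the weights from below and made the matrix predictable. Boyer and Godichon-Baggioni[9] imposed eigenvalue bounds on predictable matrices. The proof in Ref. [6] refers to a thesis of Puthenpura,[10] which we have not consulted, for the summability of the squared gains and for a drift inequality. It then derives a mean-square limit, without giving the passage to probability one.

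In this paper, summability comes from a telescoping trace, and one supermartingale inequality gives the almost sure limit directly. The statement printed in Ref. [6] has counterexamples, so we prove two corrected forms. Theorem 2 keeps the working hypotheses of the original proof and allows arbitrary regressors. Theorem 3 treats independent, identically distributed (i.i.d.) regressors and derives the drift from assumptions on the score and the noise. It also proves that the estimates stay bounded for non-redescending scores, and for centred Gaussian regressors when the noise has a moment of order 1/2. The algorithm is not modified.

Several ingredients are known. Telescoping the covariance recursion is a classical device for weighted least squares.[11] The combination of the population loss with the Robbins–Siegmund theorem[12] follows the pattern of Ref. [8]. The Gaussian case uses linearity of conditional means, as in Ref. [13]. What we add is the use of the trace to absorb both the second-order term and the bias of the gain, so that neither truncation nor an assumed lower bound on the weights is needed.

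## 2. Model and algorithm

### 2.1. Observation model

The observations are

$$x_n=h_n^\top\theta+\omega_n,\qquad n\ge1, \tag{1}$$

where $\theta\in\mathbb R^p$ is unknown and the $\omega_n$ are i.i.d. with an even probability density function (PDF) $f_\omega$. An odd score $\psi$ and a symmetric injected noise $\eta$ define the odd function

$$\tilde\psi(x)=E_\eta[\psi(x+\eta)]. \tag{2}$$

If $\tilde\psi$ is bounded, symmetry gives the Fisher-consistency condition $E[\tilde\psi(\omega/\sigma_\omega)]=0$ at every scale $\sigma_\omega$.

### 2.2. Sequential algorithm

Put $w(x)=\tilde\psi(x)/x$, with $w(0)=1$, and

$$e_n=x_n-h_n^\top\hat\theta[n-1],\qquad \lambda_n=w(e_n),\qquad d_n=1+\lambda_nh_n^\top\Sigma[n-1]h_n .$$

Starting from a fixed $\hat\theta[0]$ and $\Sigma[0]=kI$ with $k>0$, the algorithm of Ref. [6] is

$$\hat\theta[n]=\hat\theta[n-1]+s_n,\qquad s_n=\frac{\tilde\psi(e_n)}{d_n}\,\Sigma[n-1]h_n, \tag{3}$$

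$$\Sigma[n]=\Sigma[n-1]-\frac{\lambda_n}{d_n}\,\Sigma[n-1]h_nh_n^\top\Sigma[n-1]. \tag{4}$$

We write $\delta_n=\hat\theta[n]-\theta$, and $E_n$ for expectation given the first $n-1$ observations and regressors.

### 2.3. Noise criterion and convergence theorems

Let $\eta=\sigma\eta_0$, where $\eta_0$ has mean zero and variance one. The error covariance in Eq. (A1) of Ref. [6] depends on $\sigma$ only through

$$\upsilon(\sigma)=\frac{E[\tilde\psi^2(\omega)]}{\big(E[\tilde\psi'(\omega)]\big)^2}. \tag{5}$$

In the next statement, $\psi$ and its derivatives are evaluated at $\omega$.

**Theorem 1** Let $\psi$ be bounded, Lipschitz, and continuously differentiable off a finite set, with $E[\psi']>0$. Suppose that $\psi$ has three bounded continuous derivatives, or that $f_\omega$ has two continuous integrable derivatives. If

$$\Phi=E[\psi\psi'']\,E[\psi']-E[\psi''']\,E[\psi^2]<0, \tag{6}$$

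then $\upsilon$ is strictly decreasing on some interval $[0,\sigma_0]$ with $\sigma_0>0$. In the second case the expectations are defined by integration by parts:

$$E[\psi''']=\int\psi'f_\omega'',\qquad E[\psi\psi'']=\frac12\int\psi^2f_\omega''-E[\psi'^2]. \tag{7}$$

**Proof** This is given in Appendix A.

The convergence theorem of Ref. [6] asks only that $\tilde\psi$ be odd and locally Riemann integrable. This is not enough. If $h_n=(1,0)^\top$ for all $n$, the second coordinate of the estimate never changes. Nor does it suffice to have informative regressors. Take $p=1$ and $h_n=1$, let $\psi$ vanish outside $[-\gamma,\gamma]$, and let $\omega$ and $\eta$ be uniform on $[-1,1]$. If $|\theta-\hat\theta[0]|>\gamma+2$, the estimate never moves.

The proof in Ref. [6] uses more than its statement. It takes the weights to be nonnegative and the score to be bounded, and it requires $\sup_n e_n/\psi(e_n)<\infty$. Read as a uniform bound, this makes $e_n$ bounded, and hence also $e_n\tilde\psi(e_n)$. It also invokes a drift inequality, its Eqs. (B10) and (B11), which is Eq. (8) below with $b_n=E|\delta_n|^2$.

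**Theorem 2** Let the regressors be arbitrary. Suppose that $w\ge0$, that $e_n\tilde\psi(e_n)\le K$ for a constant $K$, and that

$$-E_n[\delta_{n-1}^\top s_n]\ge a_nb_n,\qquad \sum_na_n=\infty, \tag{8}$$

where $a_n\ge0$ is determined by the conditioning variables, which may here include $h_n$. Take either $b_n=E|\delta_n|^2$ for all $n$, or $b_n=|\delta_{n-1}|^2$ for all $n$. Then $\hat\theta[n]\to\theta$ with probability one.

**Proof** This is given in Appendix B.1.

Theorem 2 replaces the original argument, but it inherits the drift inequality as a hypothesis. Moreover, bounded prediction errors are impossible under unbounded noise. Given the past and $h_n$, the event $|e_n|>K$ has probability at least $P(\omega>K)>0$, so it occurs almost surely for some $n$. We therefore also work from the following assumptions on the model itself.

**(H1)** The function $\tilde\psi$ is odd and measurable, and $0\le\tilde\psi(x)\le M\min(x,1)$ for $x\ge0$, with a constant $M\ge1$.

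**(H2)** The mean score $g(u)=E[\tilde\psi(\omega+u)]$ is Lipschitz and positive for $u>0$, and $\tilde\psi(\omega)$ is not almost surely zero.

**(H3)** The $h_n$ are i.i.d. and independent of the noise, and $S=E[hh^\top]$ is finite and positive definite.

Since $g$ is odd, the positivity in (H2) makes zero its only root. The two counterexamples above violate (H3) and (H2), respectively.

**Theorem 3** Under (H1)–(H3), $\hat\theta[n]\to\theta$ almost surely on the event $\sup_n|\hat\theta[n]|<\infty$. This event has probability one, so that

$$\lim_{n\to\infty}\hat\theta[n]=\theta\quad\text{with probability one}, \tag{9}$$

in each of the following cases:

(a) $\liminf_{x\to\infty}\tilde\psi(x)>0$;

(b) $h_n$ is centred Gaussian and $E|\omega|^{1/2}<\infty$.

**Proof** This is given in Appendices B.2 and B.3.

## 3. Application to the Huber and bisquare scores

### 3.1. Background noise

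Let $q$ be bounded, odd, nonnegative on $(0,\infty)$, and not zero almost everywhere. If an even PDF $f$ is strictly decreasing on $(0,\infty)$, then

$$\int q(x)f(x-u)\,\mathrm dx=\int_0^\infty q(x)\,[f(x-u)-f(x+u)]\,\mathrm dx>0,\qquad u>0. \tag{10}$$

This sign argument is standard.[7] It shows that (H2) holds for such a background PDF whenever $\tilde\psi$ is nonzero, Lipschitz, and satisfies (H1).

Symmetric $\alpha$-stable laws are scale mixtures of Gaussians, so their PDFs qualify. They have a moment of order 1/2 when $\alpha>1/2$. This includes the values $\alpha=1$ (Cauchy) and $\alpha=1.2$ used in Ref. [6].

### 3.2. Noise-boosted scores

The Huber score $\max(-\gamma,\min(x,\gamma))$ and the bisquare score $x(1-x^2/\gamma^2)^2\mathbf 1_{|x|\le\gamma}$ are bounded, odd and Lipschitz. Averaging preserves these properties, so for (H1) only the sign of $\tilde\psi$ needs checking.

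For the Huber score and any symmetric $\eta$, the function $\tilde\psi$ is nondecreasing and tends to $\gamma$. Case (a) applies to all regressors satisfying (H3).

For the bisquare score and Gaussian $\eta$, Eq. (10) gives $\tilde\psi(x)>0$ for $x>0$. Suppose instead that $\eta$ is a finite mixture of symmetric pairs of atoms $\pm\mu$, each with $0\le\mu\le\gamma/\sqrt5$. Scale to $\gamma=1$. For $x\ge\mu$, both $\psi(x+\mu)$ and $\psi(x-\mu)$ are nonnegative. For $0\le x<\mu$,

$$\tfrac12[\psi(x+\mu)+\psi(x-\mu)]=x\,[(1-5\mu^2)(1-\mu^2-2x^2)+x^4]\ge0. \tag{11}$$

Also, $\tilde\psi$ is positive just beyond the largest atom. The mixture reported in Ref. [6] has largest atom $3.0505<6.9282/\sqrt5$. Case (b) therefore covers both this mixture and Gaussian injection, for i.i.d. centred Gaussian regressors and either background noise above.

## 4. Conclusion

A telescoping trace and the Robbins–Siegmund theorem give the convergence theorem of Ref. [6] under the working hypotheses of its proof. For i.i.d. regressors, the same tools give convergence from (H1)–(H3) in cases (a) and (b), which include the Huber and bisquare scores under Cauchy noise as described in Section 3.

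Two questions remain. Outside cases (a) and (b), for instance for a redescending score with non-Gaussian regressors, we have not excluded unbounded paths. For regressors that are not i.i.d., we have not replaced Eq. (8) by an excitation condition.

## Appendix A: Proof of the small-noise criterion

Write $\upsilon=N/D^2$ as in Eq. (5). It suffices to show that

$$N'(\sigma)=2\sigma E[\psi\psi'']+o(\sigma),\qquad D'(\sigma)=\sigma E[\psi''']+o(\sigma). \tag{A1}$$

Indeed, the quotient rule then gives $\upsilon'(\sigma)=2\sigma\Phi/(E[\psi'])^3+o(\sigma)$, which is negative for small $\sigma>0$.

Suppose that $\psi$ has three bounded continuous derivatives. Then $E[\psi(x+\sigma\eta_0)]$ is twice continuously differentiable in $\sigma$, with bounded derivatives equal to $0$ and $\psi''(x)$ at $\sigma=0$. The same holds with $\psi'$ in place of $\psi$, and Eq. (A1) follows.

Suppose instead that $f_\omega$ is smooth as stated. For bounded $F$, the function $u\mapsto E[F(\omega+u)]$ has two bounded continuous derivatives. Hence the derivative of $E[F(\omega+\sigma\eta_0)]$ is $\sigma\int Ff_\omega''+o(\sigma)$. Taking $F=\psi'$ gives $D'$. For $N'$, let $\eta_1$ be an independent copy of $\eta_0$ and put $X_i=\psi(\omega+\sigma\eta_i)$. Then

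$$N=E[X_0X_1]=E[X_0^2]-\tfrac12E[(X_0-X_1)^2].$$

The first term is handled by $F=\psi^2$. By dominated convergence, the derivative of $\frac12E[(X_0-X_1)^2]$ is

$$E\big[(X_0-X_1)\big(\eta_0\psi'(\omega+\sigma\eta_0)-\eta_1\psi'(\omega+\sigma\eta_1)\big)\big]=2\sigma E[\psi'^2]+o(\sigma).$$

With Eq. (7), this gives Eq. (A1). ∎

## Appendix B: Proofs of the convergence theorems

We use the following standard result.

**Robbins–Siegmund theorem.**[12] Let $Z_n\ge0$ be adapted, and let $\alpha_n,\xi_n,\zeta_n$ be finite, nonnegative and predictable, with

$$E_nZ_n\le(1+\alpha_n)Z_{n-1}+\xi_n-\zeta_n .$$

Almost surely on the event $\sum(\alpha_n+\xi_n)<\infty$, the sequence $Z_n$ has a finite limit and $\sum\zeta_n<\infty$.

### B.1. The trace identity and Theorem 2

By the matrix inversion lemma,

$$\Sigma[n]^{-1}=k^{-1}I+\sum_{j\le n}\lambda_jh_jh_j^\top, \tag{B1}$$

so $0\prec\Sigma[n]\preceq kI$ and $d_n\ge1$. Put $T_n=\operatorname{tr}\Sigma[n]$. Equations (3) and (4), with $\tilde\psi(e_n)=\lambda_ne_n$, give

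$$\Delta_n:=T_{n-1}-T_n=\frac{\lambda_n}{d_n}\,|\Sigma[n-1]h_n|^2,\qquad |s_n|^2=\frac{e_n\tilde\psi(e_n)}{d_n}\,\Delta_n . \tag{B2}$$

In particular, $\sum\Delta_n\le kp$.

Under the hypotheses of Theorem 2 we have $|s_n|^2\le K\Delta_n$, and therefore

$$E_n|\delta_n|^2\le|\delta_{n-1}|^2+KE_n\Delta_n-2a_nb_n .$$

The series $\sum E_n\Delta_n$ has mean at most $kp$. Hence $|\delta_n|^2$ converges and $\sum a_nb_n<\infty$ almost surely. Since $\sum a_n=\infty$, we get $\liminf b_n=0$. The limit of $|\delta_n|^2$ is thus zero, by Fatou's lemma when $b_n=E|\delta_n|^2$ and directly otherwise. ∎

### B.2. Theorem 3: bounded paths converge

At step $n$, write $\delta,\Sigma,T$ for $\delta_{n-1},\Sigma[n-1],T_{n-1}$, and drop the index from $h,\omega,e,\lambda,d,s,\Delta$. Thus $e=\omega-h^\top\delta$. The letters $c,C$ denote positive constants independent of $n$ and of the path.

*Descent.* Define

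$$G(u)=\int_0^ug(v)\,\mathrm dv,\qquad L(\delta)=E[G(h^\top\delta)],\qquad m(\delta)=\nabla L(\delta)=E[h\,g(h^\top\delta)].$$

By (H1)–(H3), $m$ is bounded and Lipschitz, and both $L(\delta)$ and $\delta^\top m(\delta)$ are positive for $\delta\ne0$. Split the step as

$$s=\tilde\psi(e)\Sigma h-r,\qquad r=(1-1/d)\,\tilde\psi(e)\Sigma h .$$

Since $g$ is odd, $E_ns=-\Sigma m(\delta)-E_nr$. We have $|\tilde\psi|\le M$, $T\le kp$, and $1-1/d\le\sqrt{d-1}\le\sqrt{MT}\,|h|$. Hence

$$|r|+|s|^2\le CT^{3/2}|h|^2, \tag{B3}$$

and Taylor's inequality gives

$$E_nL(\delta_n)\le L(\delta)-m(\delta)^\top\Sigma\,m(\delta)+CT^{3/2}. \tag{B4}$$

*Summability.* Put $\beta_n=E_n\Delta/\sqrt T$. Since $\Delta/\sqrt T\le2(\sqrt{T_{n-1}}-\sqrt{T_n})$, the series $\sum\beta_n$ has finite mean and converges almost surely.

The mean weight $W(u)=E[w(\omega-u)]$ is even. It is continuous because $w$ is bounded and $\omega$ has a PDF. It is positive because $W(u)=0$ would force $\tilde\psi(\omega-u)=0$ almost surely, contrary to (H2).

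Fix $R\ge1$ such that $E[hh^\top;|h|\le R]$ is positive definite. On $|h|\le R$ we have $d\le1+kMR^2$. Equation (B2) and $\operatorname{tr}\Sigma^2\ge T^2/p$ now give

$$\sqrt T\,\beta_n\ge c\,E_n\big[W(h^\top\delta)\,|\Sigma h|^2;\,|h|\le R\big]\ge c\,T^2\min_{|u|\le R|\delta|}W(u). \tag{B5}$$

Thus $\sum T_n^{3/2}<\infty$ on almost every bounded path.

*The limit.* On such paths, the Robbins–Siegmund theorem applied to Eq. (B4) shows that $L(\delta_n)$ converges and that $\sum m(\delta_n)^\top\Sigma[n]\,m(\delta_n)<\infty$. By Eq. (B1), $\lambda_j\le M$, and the strong law of large numbers, $\|\Sigma[n]^{-1}\|=O(n)$. Therefore $\sum|m(\delta_n)|^2/n<\infty$.

Some subsequence of $\delta_n$ consequently tends to a zero of $m$, and the only zero is the origin. So $L(\delta_n)\to0$. Every limit point of the bounded sequence $\delta_n$ is then a zero of $L$, which proves $\delta_n\to0$. ∎

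### B.3. Theorem 3: paths are bounded

Put $t=1+|\delta|$. In each case we find $U\ge0$, tending to infinity with $|\delta|$, such that

$$E_nU(\delta_n)\le U(\delta)+C\beta_n\,(1+U(\delta)). \tag{B6}$$

The Robbins–Siegmund theorem then makes $U(\delta_n)$ convergent, and hence $\delta_n$ bounded, almost surely.

*Case (a).* By Fatou's lemma, $g(u)$ and $uW(u)$ have positive lower limits as $u\to\infty$. Both $g$ and $W$ are continuous and positive on $(0,\infty)$, and $W(0)>0$. Hence

$$G(u)\ge c(|u|-1),\qquad W(u)\ge c/(1+|u|).$$

By (H3), $E|h^\top\delta|\ge c|\delta|$, so the first bound gives $t\le C(1+L(\delta))$. The second, with Eq. (B5), gives $T^{3/2}\le Ct\beta_n$. Equation (B4) now yields Eq. (B6) with $U=L$.

*Case (b).* Take $U(\delta)=\delta^\top S\delta$. For $\delta\neq0$, Gaussianity gives $E[h\mid h^\top\delta]=(h^\top\delta)S\delta/U(\delta)$. So $m(\delta)$ is a nonnegative multiple of $S\delta$, and $\delta^\top S\Sigma\,m(\delta)\ge0$. Expanding the square, we obtain

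$$E_nU(\delta_n)\le U(\delta)+C\,E_n\big[t|r|+|s|^2\big]. \tag{B7}$$

Let $J$ be the linear map that divides the direction of $\delta$ by $t$ and fixes its orthogonal complement, with $J=I$ if $\delta=0$. Let $B$ be the unit ball. On $JB$ we have $|h|\le1$ and $|h^\top\delta|\le1$, so both $W(h^\top\delta)$ and the PDF of $h$ are bounded below there. The first inequality in Eq. (B5) gives

$$\sqrt T\,\beta_n\ge c\int_{JB}|\Sigma h|^2\,\mathrm dh=c\,t^{-1}\operatorname{tr}(\Sigma J^2\Sigma)\ge c\,t^{-3}T^2, \tag{B8}$$

where $c$ may change at each step.

Equation (B2) and $1-1/d\le\lambda|h||\Sigma h|/d$ give $|r|\le M|h|\Delta$ and $|s|^2\le M|e|\Delta$. Use the first bound when $|h|\le t$. Use the second when $|h|\le t$ and $|\omega|\le t^2$, in which case $|e|\le2t^2$. The two complementary events have indicators at most $|h|^2/t^2$ and $(|h|+|\omega|^{1/2})/t$, and on them we use Eq. (B3). This gives

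$$t|r|+|s|^2\le Ct^2\Delta+Ct^{-1}T^{3/2}|h|^2\big(|h|^2+|h|+|\omega|^{1/2}\big).$$

Take conditional expectations, and use $E_n\Delta\le\sqrt{kp}\,\beta_n$ and Eq. (B8). The result is $E_n[t|r|+|s|^2]\le Ct^2\beta_n$. Since $t^2\le C(1+U(\delta))$, Eq. (B7) yields Eq. (B6). ∎
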